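# Can a Single Energy Replace Annealing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based models anneal because Langevin dynamics on a fixed energy is expected to get trapped in one mode. We prove that the energy obtained by removing noise conditioning has no such traps. For the Flow Matching and cosine schedules, and for every data distribution on $[-1,1]^d$, classical Langevin dynamics on this energy has relaxation time $\Theta(d)$, uniformly in the smallest noise level $\sigma\le 0.01$. Reweighting the noise levels gives a Gibbs measure within total variation $2\delta$ of the $\sigma$-noised data, with relaxation time $O(d/\delta)$. For $\delta\ge e^{-d}$, this is worst-case optimal among all energies. A learned score with inverse-polynomial $L^2$ error suffices to sample in $\mathrm{poly}(d,1/\sigma,1/\delta)$ steps.

We also prove a dimension-free criterion. Let a density $h\le e^K$ with respect to a log-Sobolev measure satisfy $Lh\le\lambda h$ pointwise, where $L$ is the Langevin generator of that measure. Then, for fixed $\lambda$, the relaxation time is polynomial in $K$, where bounded-perturbation theory gives an exponential. We determine the sharp exponent.

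## 1. Introduction

A classical energy-based model (EBM) consists of one function $E$. Its distribution is proportional to $e^{-E}$, and it is sampled by running Langevin dynamics to equilibrium. On multimodal data this can take exponential time. Song and Ermon [1] therefore replaced the single energy by a sequence indexed by the noise level, and replaced equilibrium by annealing.

Sun, Jiang, Zhao and He [2] found that many denoising models still work when the network is not told the noise level. They suggested that this could lead back to a single energy and to classical Langevin dynamics. Their samplers, however, still follow a schedule, and their analysis measures how closely an unconditional sampler tracks a conditional one. It does not say whether the single energy can be sampled *at equilibrium*.

We show that it can, and we determine how fast. For any data in $[-1,1]^d$, the noise-unconditional energy of the Flow Matching or cosine schedule has relaxation time between $cd$ and $150d$ (Theorem 1). Up to a constant, exponentially many separated modes equilibrate as quickly as a single data point.

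Our main technical result extends this behavior to energies that are not given as averages over noise levels (Theorem 2). Relative to a log-Sobolev reference measure, one pointwise differential inequality forces the relaxation time to be polynomial in the depth of the wells. In a sharp range of its parameter, the dependence is linear. Like convexity, the condition is local. Unlike convexity, it allows any number of deep, separated wells.

We then construct an EBM whose equilibrium is close to the slightly noised data. Its relaxation time is worst-case optimal among all energies of the same accuracy, unless that accuracy is exponentially fine (Theorem 4). It can be sampled with a learned score, a constant step size and no schedule (Theorem 5). The temperature, however, must be very close to one (Theorem 6).

## 2. Related Work

**Noise-Unconditional Models.** Kadkhodaie et al. [3] prove sampling guarantees for blind denoisers on data of low intrinsic dimension, using decreasing injected noise. Christensen et al. [4] and Lee et al. [5] construct time-independent dynamics that end on a singular data support. These are transient processes, whose output is a terminal state. Sahraee-Ardakan et al. [6] study the same marginal energy as we do, and emphasize its deep, stiff wells. We show that the depth does not obstruct mixing. Earlier, Li et al. [7] trained a single energy on many noise levels and sampled it by annealing.

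**Tempering.** Simulated tempering adds the temperature to the state [8], and integrated tempering sums it out [9]. The closest result to Theorem 1 is due to Qin and Risteski [10]. For Gaussian mixtures with shared covariance, they analyze a diffusion on pairs (sample, noise level), driven by noise-conditional scores. Its Poincaré constant is polynomial in the dimension, the radius of the means, and the covariance eigenvalues and their inverses. Restricting their inequality to functions of the sample gives a polynomial bound for their marginal. Our bound has the sharp order, does not depend on the smallest variance, and applies to schedules in actual use.

**Functional Inequalities.** The Holley–Stroock lemma [11] loses a factor $e^K$ under a perturbation of the energy with oscillation $K$. Gross [12] treats unbounded perturbations under integrability conditions on a Schrödinger potential. For data of radius $R$ at a single noise level, the general bounds are exponential in $R^2/\sigma^2$ [13]. Superharmonic weights are known to support local Poincaré inequalities with dimension-dependent constants [14]. We know of no earlier dimension-free bound like Theorem 2.

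**Learned Scores.** Langevin dynamics tolerates $L^2$ score error from a warm start [15] or, for suitable mixtures, from fresh data [16]. Cao et al. [17] show that it can fail from a Gaussian start, even with exponentially small error. Our model makes the Gaussian a warm start by construction.

## 3. Formulation

### 3.1. Noise-Unconditional Energies

**Schedules.** Let $x$ have any distribution on $[-1,1]^d$, and let $\epsilon\sim\gamma=\mathcal N(0,I)$ be independent of it. As in [2], set
$$z_t=a(t)x+b(t)\epsilon,\qquad t\in[0,1].$$
We call a schedule *regular* if $a,b:[0,1]\to[0,1]$ are $C^1$ and
$$|a'|,|b'|\le2,\qquad a+b\ge1,\qquad a(1)=0,\qquad b(t)\ge b(0)=:\sigma\in(0,0.01].$$
Flow Matching ($a=1-b$, with $b$ linear) and the continuous cosine schedule of iDDPM ($a=\cos\theta$, $b=\sin\theta$, with $\theta$ linear) are regular once truncated at noise level $\sigma$.

Let $p_t$ be the density of $z_t$, so that $p_1=\gamma$. As usual, the sampling target is the slightly noised data $p_0$.

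**Training Objective.** Draw $t$ from some distribution, and let $q$ be the resulting density of $z=z_t$. Train a network that does not see $t$ on
$$\mathbb E\,\big|\mathrm{NN}(z)+\epsilon/b(t)\big|^2. \tag{1}$$
The minimizer is $\mathbb E[-\epsilon/b(t)\mid z]=\nabla\log q(z)$, and the excess loss is $\mathbb E_q|\mathrm{NN}-\nabla\log q|^2$. We call $E=-\log q$ the *noise-unconditional energy*. For uniform $t$ we write $p=\int_0^1p_t\,dt$ in place of $q$.

### 3.2. Relaxation Time

Classical Langevin dynamics is $dX=\nabla\log q(X)\,dT+\sqrt2\,dB$. Its *relaxation time* $\tau(q)$, or Poincaré constant, is the least constant such that
$$\mathrm{Var}_q f\le\tau(q)\,\mathbb E_q|\nabla f|^2$$
for all bounded $C^1$ functions with bounded gradient. By mollification and truncation, the inequality extends to locally Lipschitz $f\in L^2(q)$. It gives [18, §4.2]
$$\chi^2(\mathrm{Law}(X_T)\,\|\,q)\le e^{-2T/\tau(q)}\,\chi^2(\mathrm{Law}(X_0)\,\|\,q). \tag{2}$$

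## 4. Analysis of Noise-Unconditional Energies

### 4.1. Relaxation Time for Arbitrary Data

**Theorem 1 (Relaxation time without noise conditioning).** *There is an absolute constant $c>0$ such that, for every regular schedule and every data distribution on $[-1,1]^d$,*
$$c\,d\le\tau(p)\le150\,d.$$
*(Proof in Appendix A.)*

Intuitively, each data point is joined to pure noise by a tube of length $O(\sqrt d)$. The density drops exponentially along the tube, but the tube widens at a matching rate, because every noise level has equal probability. The gain in entropy cancels the energy barrier.

### 4.2. A Local Criterion

This cancellation can be read off from the energy itself. Let $\nu=e^{-V}dz$ be a probability measure on $\mathbb R^d$, with $V\in C^2$, that satisfies the log-Sobolev inequality
$$\mathrm{Ent}_\nu(g^2)\le2\int|\nabla g|^2d\nu \tag{3}$$
for locally Lipschitz $g\in L^2(\nu)$. Here $\mathrm{Ent}_\nu(F)=\int F\log\big(F/\!\int F\,d\nu\big)d\nu$. The Gaussian $\gamma$ is an example [18], and other log-Sobolev constants reduce to (3) by rescaling. Write $L=\Delta-\nabla V\cdot\nabla$.

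**Theorem 2 (Polynomial dependence on depth).** *Let $\nu$ satisfy (3), and let $h>0$ be a $C^2$ probability density with respect to $\nu$. Suppose that, for some $\lambda>0$,*
$$Lh\le\lambda h\quad\text{and}\quad h\le e^K\quad\text{everywhere}. \tag{4}$$

**(a)** *For every $\alpha\ge1$ with $\alpha>\lambda/2$,*
$$\tau(h\nu)\le C_{\lambda,\alpha}(1+K)^\alpha.$$
*In particular, the bound is linear in $K$ when $\lambda<2$.*

**(b)** *Suppose that $\lambda<2$, and that $Lh\le\lambda(h-\rho)$ for a probability density $\rho\le e^K$ with respect to $\nu$. Then for $0<\delta\le1$,*
$$\tau\big(((1-\delta)\rho+\delta h)\nu\big)\le C_\lambda(1+K)/\delta.$$

**(c)** *If $\lambda<2$ and $\log h$ has a median $H\ge24$ under $h\nu$, then $\tau(h\nu)\ge H/15$.*

**(d)** *For each $\lambda$ there are examples of (4), with $\nu=\gamma$ and $K$ arbitrarily large, in which $\tau(h\nu)\ge c_\lambda K^{\lambda/2}$.*

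*The constants depend only on their subscripts. (Proof in Appendix B.)*

The worst-case growth exponent is therefore exactly $\max(1,\lambda/2)$. For $\lambda<2$, the relaxation time lies, up to constants, between the typical and the maximal information content $\log h$ of a sample.

Intuitively, Itô's formula shows that the depth $\log h(X)$ has drift $Lh/h\le\lambda$ along the Langevin dynamics of $h\nu$. However steep a well is, it pulls the particle deeper at a bounded rate, and fluctuations carry the particle out.

**Relation to Denoising Models.** For $\nu=\gamma$ and $h\gamma\propto e^{-E}$, the first condition in (4) reads
$$|\nabla E|^2-\Delta E-z\cdot\nabla E+d\le\lambda. \tag{5}$$
This constraint is convex in $E$ and does not involve the partition function.

To see where it arises, take $z=ax+\sqrt{1-a^2}\,\epsilon$ with $a=a_0e^{-s}$, where $0<a_0<1$ and $s$ is exponential with rate $\lambda$. Given $s$, the density $\rho_s$ of $z$ with respect to $\gamma$ solves $\partial_s\rho_s=L\rho_s$. Integrating by parts in $s$, the marginal $h=\int_0^\infty\lambda e^{-\lambda s}\rho_s\,ds$ satisfies
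$$Lh=\lambda(h-\rho_0). \tag{6}$$
If $\rho_0\le e^K$, then $h\le e^K$ as well. So for $\lambda<2$, Theorem 2 gives an analogue of Theorem 1 with $K$ in place of the dimension, and with no assumption of bounded support.

### 4.3. Normalization, Learning and Composition

The criterion also addresses three other familiar difficulties of EBMs.

**Corollary 3 (Consequences of the criterion).** *Assume (3) and (4), let $\alpha$ be as in Theorem 2(a), and put $q=h\nu$.*

**(a)** *If $\tilde h=Zh$ is an unnormalized version of $h$, then for $z\sim q$ the variable $1/\tilde h(z)$ has mean $1/Z$ and relative variance at most $e(2K+4)^{\lambda/2}$.*

**(b)** *Every positive $C^1$ probability density $\omega$ satisfies*
$$\mathrm{TV}(\omega,q)^2\le C_{\lambda,\alpha}(1+K)^\alpha\,\mathbb E_\omega|\nabla\log\omega-\nabla\log q|^2.$$

**(c)** *Let $h_1,\dots,h_n$ satisfy the same assumptions as $h$. Let $\Phi:(0,\infty)^n\to(0,\infty)$ be $C^2$, concave, nondecreasing and $1$-homogeneous. Then the probability measure proportional to $\Phi(h_1,\dots,h_n)\nu$ has relaxation time at most $C_{\lambda,\alpha}(1+K+\log n)^\alpha$.*

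*(Proof in Appendix B.4.)*

Part (b) applies the known link between isoperimetry and score matching [19]: a model satisfying (4) cannot fit the score well while assigning the wrong weights to the modes. Part (c) covers mixtures, geometric means and harmonic means. It is a statement about mixing, and the composed measure may favor noisy samples.

## 5. A Noise-Unconditional Energy-Based Model

Most samples from $p$ are noisy. To obtain an EBM for the data, fix $0<\delta\le1/20$. Train (1) with $t=0$ with probability $1-2\delta$, with uniform $t$ with probability $\delta$, and with $t=1$ with probability $\delta$. The Gibbs measure is
$$q=(1-2\delta)\,p_0+\delta\,p+\delta\,\gamma. \tag{7}$$
Throughout this section the schedule is regular. *Two-point data* means that $x=\pm\mathbf 1$ with equal probability, where $\mathbf 1=(1,\dots,1)$.

**Theorem 4 (Optimality among all energies).** *For every data distribution on $[-1,1]^d$,*
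$$\mathrm{TV}(q,p_0)\le2\delta\qquad\text{and}\qquad\tau(q)\le150\,d/\delta.$$
*Conversely, for two-point data and $\delta\ge e^{-d}$, every density $\omega$ with $\mathrm{TV}(\omega,p_0)\le2\delta$ has $\tau(\omega)\ge d/(100\delta)$. (Proof in Appendix C.1.)*

The sampler starts at $Y_0\sim\gamma$ and repeats one update, with independent $\xi_i\sim\gamma$:
$$Y_{i+1}=Y_i+\eta\,\mathrm{NN}(Y_i)+\sqrt{2\eta}\,\xi_i. \tag{8}$$

**Theorem 5 (Sampling with a learned score).** *Let the data lie in $[-1,1]^d$, and let $\mathrm{NN}$ be any measurable field with $\mathbb E_q|\mathrm{NN}-\nabla\log q|^2\le\varepsilon_{\rm sc}^2$. With $T=N\eta$,*
$$\mathrm{TV}(\mathrm{Law}(Y_N),p_0)\le2\delta+\frac{e^{-\delta T/(150d)}}{\sqrt\delta}+\sqrt{\frac{T}{4\delta}\Big(\varepsilon_{\rm sc}^2+\frac{8\eta d^2}{\sigma^4}\Big)}.$$
*In particular, take $T=225\,d\,\delta^{-1}\log(1/\delta)$. If $\varepsilon_{\rm sc}^2\le\delta^3/T$, then $N=\lceil8d^2T^2/(\sigma^4\delta^3)\rceil$ steps give error at most $4\delta$. (Proof in Appendix C.2.)*

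The network need not be Lipschitz or a gradient field, and the noise level is never estimated.

**Theorem 6 (The temperature is critical).** *For two-point data, let $q_\beta\propto q^\beta$. Let $G$ be the union of the balls of radius $2\sigma\sqrt d$ around $\pm a(0)\mathbf 1$, so that $p_0(G)\ge3/4$. Then*
$$\tau(q_\beta)\ge\frac d{32}\,2^{(\beta-1)d}\quad(\beta>1),\qquad\qquad q_\beta(G)\le\frac6\delta\,2^{-(1-\beta)d}\quad(0<\beta<1).$$
*(Proof in Appendix C.3.)*

Thus cooling by any fixed amount makes mixing exponentially slow in $d$, and heating by any fixed amount removes almost all mass from the data.

## 6. Discussion and Conclusion

For bounded data, the equilibrium model suggested in [2] exists, its score is the minimizer of a denoising loss, and its relaxation time has the best possible worst-case order.

Several limits remain. The step count in Theorem 5 is polynomial in $1/\sigma$ and much larger than known bounds for annealed samplers. The network must be trained on the score target (1), and Theorem 1 does not cover the log-normal noise distribution of EDM. Theorem 5 controls a finite run. Corollary 3(b) controls the equilibrium of a learned energy, but only when that energy satisfies (4). Enforcing (5) during training is therefore a natural next problem.

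## References

[1] Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. NeurIPS, 2019.

[2] Q. Sun, Z. Jiang, H. Zhao, K. He. Is noise conditioning necessary for denoising generative models? ICML, 2025.

[3] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.

[4] S. Christensen, J. Kallsen, C. Strauch, L. Trottner. Beyond fixed horizons: a theoretical framework for adaptive denoising diffusions. arXiv:2501.19373.

[5] C.-K. Lee et al. Beckmann transport models: from autonomous flows to one-step maps. arXiv:2608.01692.

[6] M. Sahraee-Ardakan, M. Delbracio, P. Milanfar. The geometry of noise: why diffusion models don't need noise conditioning. arXiv:2602.18428.

[7] Z. Li, Y. Chen, F. Sommer. Learning energy-based models in high-dimensional spaces with multi-scale denoising score matching. arXiv:1910.07762.

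[8] E. Marinari, G. Parisi. Simulated tempering: a new Monte Carlo scheme. Europhys. Lett., 1992.

[9] Y. Q. Gao. An integrate-over-temperature approach for enhanced sampling. J. Chem. Phys., 2008.

[10] Y. Qin, A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. arXiv:2306.09332.

[11] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.

[12] L. Gross. Invariance of intrinsic hypercontractivity under perturbation of Schrödinger operators. arXiv:2412.20282.

[13] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. arXiv:1507.02389.

[14] J. Heinonen, T. Kilpeläinen, O. Martio. *Nonlinear Potential Theory of Degenerate Elliptic Equations.* Oxford, 1993.

[15] H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. NeurIPS, 2022.

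[16] F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score. arXiv:2310.01762.

[17] D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.

[18] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[19] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR, 2023.

[20] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab., 1991.

[21] J. Moser. On Harnack's theorem for elliptic differential equations. Comm. Pure Appl. Math., 1961.

[22] V. Maz'ya. *Sobolev Spaces.* Springer, 1985.

[23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[24] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

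## A. Proof of Theorem 1

The upper bound is a continuous form of the canonical path method [20].

**Lemma 1.** *Under the assumptions of Theorem 1, for each bounded $C^1$ function $f$ with bounded gradient there is a number $m$ such that*
$$\sup_{t\in[0,1]}\mathbb E_{p_t}(f-m)^2\le150\,d\;\mathbb E_p|\nabla f|^2.$$

*Proof.* Put $D(t)^2=\mathbb E|\nabla f(z_t)|^2$ and $\mathcal E=\int_0^1D^2\,dt=\mathbb E_p|\nabla f|^2$. Choose $t_*\ge1-1/(8\sqrt d)$ with $D(t_*)^2\le8\sqrt d\,\mathcal E$. At $t_*$ we have $|ax|\le1/4$ and $3/4\le b\le1$, so
$$-\nabla^2\log p_{t_*}=b^{-2}I-b^{-4}\,\mathrm{Cov}(ax\mid z)\succeq\tfrac89I.$$
The Bakry–Émery criterion [18] gives $\tau(p_{t_*})\le9/8$. Set $m=\mathbb Ef(z_{t_*})$ and $F(t)^2=\mathbb E(f(z_t)-m)^2$. Then $F(t_*)^2\le9\sqrt d\,\mathcal E$.

For a function $g$ of $\epsilon$, Gaussian integration by parts gives $\mathbb E[g^2|\epsilon|^2]=d\,\mathbb Eg^2+2\,\mathbb E[g\,\epsilon\cdot\nabla g]$. By Young's inequality,
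$$\mathbb E[g^2|\epsilon|^2]\le2d\,\mathbb Eg^2+4\,\mathbb E|\nabla g|^2.$$
Apply this to $g=f(z_t)-m$, conditionally on $x$. By Cauchy–Schwarz,
$$|(F^2)'|=2\big|\mathbb E[(f-m)\nabla f\cdot(a'x+b'\epsilon)]\big|\le4D\big(\sqrt d\,F+\sqrt{2d}\,F+2D\big)\le10\sqrt d\,FD+8D^2.$$
Integrating from $t_*$, the finite number $\bar F=\sup F$ satisfies
$$\bar F^2\le9\sqrt d\,\mathcal E+8\mathcal E+10\bar F\sqrt{d\,\mathcal E}\le67\,d\,\mathcal E+\bar F^2/2.\qquad\square$$

Averaging over $t$ gives $\tau(p)\le150d$.

For the lower bound, let $f(z)$ be the distance from $z$ to the cube, which is $1$-Lipschitz. If $t\le0.015$, then $b\le0.04$, so $\mathbb Ef(z_t)\le0.04\sqrt d$. Also
$$\mathbb Ef(\epsilon)\ge d^{-1/2}\sum_i\mathbb E(|\epsilon_i|-1)_+\ge0.16\sqrt d.$$
If $t\ge0.985$, then $\mathbb E|z_t-\epsilon|\le0.06\sqrt d$, so $\mathbb Ef(z_t)\ge0.1\sqrt d$. Hence $\mathrm{Var}_pf\ge\mathrm{Var}_t\,\mathbb Ef(z_t)\ge cd$. $\square$

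## B. Proof of Theorem 2 and Corollary 3

All integrals in this appendix are against $\nu$. Write
$$u=\log h,\qquad\|h\|_r=\Big(\int h^r\Big)^{1/r},\qquad\mathcal E(f)=\int|\nabla f|^2h.$$
A *cutoff* is a smooth, compactly supported $\chi$ with values in $[0,1]$. When we let $\chi\uparrow1$, we do so with $\|\nabla\chi\|_\infty\to0$.

### B.1. A Dimension-Free Harnack Inequality

We first run Moser's iteration [21], with (3) in place of the Sobolev inequality.

**Lemma 2.** *Let $h>0$ be $C^2$ and integrable, with $Lh\le\lambda(h-\rho)$ for a measurable $\rho\ge0$. For nonzero $r<s<1$, the integral $\int h^r$ is finite, and*
$$(1-r)\int h^r|\nabla u|^2+\lambda\int h^{r-1}\rho\le\lambda\int h^r, \tag{9}$$
$$\|h\|_r\ge\Big(\frac{1-s}{1-r}\Big)^{\lambda/2}\|h\|_s. \tag{10}$$

*Proof.* Multiply the hypothesis by $\chi^2h^{r-1}$ and integrate by parts. For any $\kappa\in(0,1-r)$, Young's inequality gives
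$$(1-r-\kappa)\int\chi^2h^r|\nabla u|^2+\lambda\int\chi^2h^{r-1}\rho\le\lambda\int\chi^2h^r+\kappa^{-1}\int h^r|\nabla\chi|^2.$$
Letting $\chi\uparrow1$ and then $\kappa\to0$ proves (9) whenever $\int h^r<\infty$.

For $\zeta>0$, the function $\tilde h=h+\zeta$ satisfies $L\tilde h\le\lambda\tilde h$, and $\tilde h^r$ is integrable for every $r\le1$. The map $r\mapsto\log\|\tilde h\|_r$ extends smoothly through $r=0$. Applying (3) to $\tilde h^{r/2}$, and then (9), gives
$$\frac d{dr}\log\|\tilde h\|_r=\frac{\mathrm{Ent}_\nu(\tilde h^r)}{r^2\int\tilde h^r}\le\frac\lambda{2(1-r)}.$$
Integrate from $r$ to $s$ and let $\zeta\downarrow0$ to get (10). Taking $s>0$ shows that all negative moments of $h$ are finite. $\square$

### B.2. Upper Bounds

For part (a) put $\rho=0$, and for part (b) put $\alpha=1$. Constants depend only on $\lambda$ and $\alpha$.

**Normalization.** Fix $r\in[1/2,1)$ with $2r\alpha>\lambda$. Since $1=\int h\le e^{(1-r)K}\int h^r$, we have $\|h\|_r\ge e^{-K}$. Divide $h$ and $\rho$ by $\|h\|_r$. This does not affect the final inequalities (18), which are homogeneous. With $A=2/(1-r)$, we now have, using (10),
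$$\int h^r=1,\qquad h,\rho\le e^{2K},\qquad\int h^{-k}\le(Ak)^{\lambda k/2}\quad(k\ge1). \tag{11}$$

Define the weight $w=h/(1+u_+)^\alpha$. Then $1/w\le C+1/h$, so $\int1/w\le C$. By Cauchy–Schwarz, every measurable set $\Omega$ satisfies
$$\nu(\Omega)^2\le C\int_\Omega w. \tag{12}$$

**Lemma 3.** *Let $f:\mathbb R^d\to[0,1]$ be Lipschitz with compact support, and suppose that $\Omega=\{f>0\}$ has $\nu(\Omega)\le1/2$. Then*
$$\int f^2w\le C\,\mathcal E(f)+\frac1{32}\int_\Omega w.$$
*In the setting of part (b), also*
$$\int f^2\rho\le C(1+K)\Big(\mathcal E(f)+\int_\Omega w\Big).$$

*Proof.* Assume $f\not\equiv0$. Put
$$M=\log\frac1{\nu(\Omega)}\ge\log2,\qquad k=4M+k_0,\qquad\eta=e^{-1}(Ak)^{-\lambda/2}<1.$$
The number $k_0\ge\max(2,\lambda)$ is chosen in Step 5. Until then, no constant depends on it.

**Step 1: remove the region where $h$ is small.** Let $B=\{h<\eta\}$. By (11), $\eta^k\int h^{-k}\le e^{-k}$. Together with (9) at exponent $-k$, this shows that each of $\nu(B)$, $\int_B|\nabla u|^2$ and $\int_B\rho$ is at most $e^{-k}$.

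Set
$$\ell=\alpha+1-\log\eta,\qquad v=u+\ell,\qquad g=f\cdot\min\{1,(v-\alpha)_+\}.$$
Then $1\le\ell\le C\log k$, and $g=f$ outside $B$. On the support of $g$ we have $v\ge\alpha\ge1$ and $h\ge\eta/e$. Moreover,
$$\mathcal E(g)\le2\mathcal E(f)+2e^{-k},\qquad\int(f^2-g^2)(w+\rho)\le2e^{-k}. \tag{13}$$

By Jensen's inequality, any $G$ vanishing outside $\Omega$ satisfies $\mathrm{Ent}_\nu(G^2)\ge M\int G^2$. Hence (3) gives
$$\int g^2\le\frac{2e}{M\eta}\,\mathcal E(g). \tag{14}$$

Introduce the finite quantities
$$X=\int\frac{g^2h|\nabla u|^2}{v^{\alpha+1}},\qquad Y=\int\frac{g^2h}{v^\alpha},\qquad S=\int\frac{g^2\rho}{v^\alpha},\qquad W=\int\frac{g^2h}{v^{\alpha+1}}.$$

**Step 2: a Hardy inequality.** Multiply $Lh\le\lambda(h-\rho)$ by $g^2v^{-\alpha}$ and integrate by parts:
$$\alpha X-2\int gv^{-\alpha}h\,\nabla g\cdot\nabla u\le\lambda(Y-S).$$
Since $v^{-2\alpha}\le v^{-\alpha-1}$, the cross term is at most $2\sqrt{X\mathcal E(g)}$ in absolute value. For $\theta\in(0,1)$ we obtain
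$$(\alpha-\theta)X\le\lambda(Y-S)+\mathcal E(g)/\theta. \tag{15}$$

**Step 3: a lower bound on $X$.** Let $G=g\sqrt h\,v^{-(\alpha+1)/2}$. Its gradient is
$$\nabla G=\sqrt h\,v^{-(\alpha+1)/2}\Big(\nabla g+\tfrac12\big(1-\tfrac{\alpha+1}v\big)g\nabla u\Big),$$
and $|1-(\alpha+1)/v|\le1$ on the support of $g$. So (3) gives
$$\mathrm{Ent}_\nu(G^2)\le2(1+1/\theta)\,\mathcal E(g)+\tfrac{1+\theta}2X.$$
Because $\int e^{ru}=1$, the variational formula for entropy gives
$$\mathrm{Ent}_\nu(G^2)\ge r\int G^2u=r(Y-\ell W).$$
We also have $\mathrm{Ent}_\nu(G^2)\ge MW$. Average these two lower bounds with weights $1-\theta$ and $\theta$, and eliminate $X$ by (15):
$$(1-\theta)rY+\theta MW\le\frac{\lambda(1+\theta)}{2(\alpha-\theta)}(Y-S)+C_\theta\,\mathcal E(g)+\ell W.$$
Since $2r\alpha>\lambda$, we can fix $\theta$ so small that the coefficient of $Y$ is larger on the left than on the right. Thus, for some $C_1\ge1$,
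$$Y+S+MW\le C_1\big(\mathcal E(g)+\ell W\big). \tag{16}$$

**Step 4: absorb $\ell W$.** If $M\ge2C_1\ell$, then (16) gives $Y+S+MW\le2C_1\mathcal E(g)$.

For arbitrary $M$, split $W$ at $v=2C_1\ell$. Using $h\le e^v$, the bound $\ell\le C\log k$, and (14),
$$C_1\ell W\le\frac Y2+C_1\ell\,e^{2C_1\ell}\int g^2\le\frac Y2+k^C\mathcal E(g).$$
So $Y+S+MW\le k^C\mathcal E(g)$ always holds, with a larger $C$.

Where $u\ge\ell$ we have $v\le2u$, and elsewhere $v\le2\ell$. Therefore $\int g^2w\le2^\alpha Y+(2\ell)^{\alpha+1}W$. It follows that
$$\int g^2w+S\le\Gamma\,\mathcal E(g), \tag{17}$$
where $\Gamma=k^{C_2}$ is always valid, and $\Gamma=C_2$ is valid if $M\ge2C_1\ell+\ell^{\alpha+1}$. Take the smaller valid value.

**Step 5: choose $k_0$.** By (13) and (17),
$$\int f^2w\le2\Gamma\mathcal E(f)+(2k^{C_2}+2)e^{-k}\le2\Gamma\mathcal E(f)+Ce^{-k_0/2}\nu(\Omega)^2.$$
By (12), we can fix $k_0$ so that the last term is at most $\frac1{32}\int_\Omega w$. With $k_0$ fixed, $\ell=O(\log(M+2))$. Hence $\Gamma\le C_2$ for all large $M$, and $\Gamma$ is bounded uniformly in $M$. This proves the first claim.

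For the second claim, $\lambda<2$ and $\alpha=1$. There are two cases.

- If $M^{1-\lambda/2}\ge e^{2K}$, then $\rho\le e^{2K}$, the bound $1/\eta\le CM^{\lambda/2}$, and (14) give $\int g^2\rho\le C\mathcal E(g)$.
- Otherwise $\ell\le C(1+K)$, so $v\le C(1+K)$. Then $\int g^2\rho\le C(1+K)S\le C(1+K)\mathcal E(g)$.

In both cases we conclude by (13), since $e^{-k}\le\nu(\Omega)^2\le C\int_\Omega w$. $\square$

**Proof of (a) and (b).** We use Maz'ya's dyadic truncation [22]. Let $f$ be bounded and Lipschitz, with $\nu$-median $m$. Let $F=(f-m)_\pm\,\chi$ for a cutoff $\chi$, and put $F_j=\min\{1,(2^{-j}F-1)_+\}$ for $j\in\mathbb Z$. Then
$$F^2\le16\sum_j4^jF_j^2,\qquad\sum_j4^j\mathcal E(F_j)\le\mathcal E(F),\qquad\sum_j4^j1_{\{F_j>0\}}\le\tfrac43F^2.$$
Each $F_j$ satisfies the assumptions of Lemma 3. Summing the first claim gives
$$\int F^2w\le C\mathcal E(F)+\tfrac23\int F^2w,$$
so $\int F^2w\le C\mathcal E(F)$. Summing the second claim then gives $\int F^2\rho\le C(1+K)\mathcal E(F)$.

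Let $\chi\uparrow1$, add the two signs, and use $h\le(1+2K)^\alpha w$:
$$\int(f-m)^2h\le C(1+K)^\alpha\mathcal E(f),\qquad\int(f-m)^2\rho\le C(1+K)\mathcal E(f). \tag{18}$$
The first inequality is (a). Together they give (b), because the mixture dominates $\delta h\nu$. $\square$

### B.3. Lower Bounds

We return to the normalization $\int h=1$, and write $q=h\nu$.

**Proof of (c).** We have $\int h^{1-1/H}=\mathbb E_qe^{-u/H}\ge1/(2e)$, so $\|h\|_{1-1/H}\ge1/30$. Put $\theta=12/H\le1/2$ and $f=e^{-\theta u/2}$. By (10), $\|h\|_{1-\theta}\ge1/360$, and therefore
$$J:=\mathbb E_qf^2=\int h^{1-\theta}\ge1/360.$$
Now $f\le e^{-6}$ on $\{u\ge H\}$, and $q(u<H)\le1/2$. Hence $\mathbb E_qf\le e^{-6}+\sqrt{J/2}\le0.76\sqrt J$, which gives $\mathrm{Var}_qf\ge0.4J$. By (9), $\mathbb E_q|\nabla f|^2\le\theta\lambda J/4\le\theta J/2$. So $\tau(q)\ge0.8/\theta=H/15$. $\square$

**Proof of (d).** Use the construction leading to (6), with $d=1$, $a_0^2=1/2$, and $x=\pm R$ equally likely. When $a^2+b^2=1$,
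$$\frac{\mathcal N(z;ax,b^2)}{\gamma(z)}=\frac1b\exp\Big(\frac{x^2}2-\frac{(az-x)^2}{2b^2}\Big).$$
So (4) holds with $K=(R^2+\log2)/2$. The variable $a$ has density at most $C_\lambda a^{\lambda-1}$, and hence
$$q([-1,1])\le\mathbb E\,e^{-(aR-1)_+^2/2}\le C_\lambda R^{-\lambda}.$$
The odd test function $\max\{-1,\min\{1,z\}\}$ gives $\tau(q)\ge c_\lambda R^\lambda$ for large $R$. $\square$

### B.4. Proof of Corollary 3

**(a)** For $s=1-1/(K+2)$, the inequality $1\le e^{(1-s)K}\int h^s$ gives $\|h\|_s\ge1/e$. Then (10) with $r=-1$ gives
$$\int h^{-1}\le e(2K+4)^{\lambda/2}. \tag{19}$$
It remains to note that $\mathbb E_qh^{-1}=1$ and $\mathbb E_qh^{-2}=\int h^{-1}$.

**(b)** Let $f=\sqrt{\omega/q}$. By Le Cam's inequality,
$$\mathrm{TV}(\omega,q)^2\le1-(\mathbb E_qf)^2=\mathrm{Var}_qf\le\tfrac14\tau(q)\,\mathbb E_\omega|\nabla\log(\omega/q)|^2.$$
Apply Theorem 2(a).

**(c)** Scale $\Phi$ so that $\Phi(1,\dots,1)=1$, and put $\phi=\Phi(h_1,\dots,h_n)$. Concavity, monotonicity and Euler's identity give
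$$L\phi\le\sum_i\partial_i\Phi\,Lh_i\le\lambda\sum_i\partial_i\Phi\,h_i=\lambda\phi.$$
Also $\min_ih_i\le\phi\le e^K$. By Jensen's inequality and (19),
$$\Big(\int\phi\Big)^{-1}\le\sum_i\int h_i^{-1}\le ne(2K+4)^{\lambda/2}.$$
Apply Theorem 2(a) to $\phi/\int\phi$. $\square$

## C. Proofs for Section 5

For two-point data, write
$$y=z\cdot\mathbf 1/\sqrt d,\qquad S=\{|y|\le\sqrt d/4\},\qquad f_*=\max\{-1,\min\{1,4y/\sqrt d\}\}.$$
Then $|\nabla f_*|^2=(16/d)1_S$ almost everywhere.

### C.1. Proof of Theorem 4

The total variation bound is immediate from (7). Since $q$ is a mixture of the $p_t$ and $p\le q/\delta$, Lemma 1 gives
$$\mathrm{Var}_qf\le150\,d\,\mathbb E_p|\nabla f|^2\le(150\,d/\delta)\,\mathbb E_q|\nabla f|^2.$$

For the converse, $a(0)\ge0.99$, so a Gaussian tail bound gives $p_0(S)\le e^{-d/(4\sigma^2)}\le\delta$. Thus $\omega(S)\le3\delta$, and each side of the slab $S$ has $\omega$-mass at least $(1-\delta)/2-2\delta\ge3/8$. Hence $\mathrm{Var}_\omega f_*\ge9/16$, while $\mathbb E_\omega|\nabla f_*|^2\le48\delta/d$. $\square$

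### C.2. Proof of Theorem 5

We follow the usual path-space comparison, as in [23]. Let $s=\nabla\log q$. It is smooth and satisfies $|s(z)|\le(|z|+\sqrt d)/\sigma^2$. So the Langevin diffusion $X$ exists for all time and is reversible for $q$. Differentiating the Gaussian mixture gives
$$\nabla s=\mathrm{Cov}(\epsilon/b\mid z)-\mathbb E[b^{-2}\mid z]\,I.$$
This is a difference of positive semidefinite matrices, whose inner product is nonnegative. Therefore
$$\mathbb E_q\|\nabla s\|_F^2\le\sigma^{-4}\big(\mathbb E|\epsilon|^4+d\big)\le4d^2/\sigma^4.$$
Let $P_r$ be the semigroup of $X$. In stationarity, for $0\le r\le\eta$, the spectral theorem gives
$$\mathbb E|s(X_r)-s(X_0)|^2=2\sum_j\langle s_j,(I-P_r)s_j\rangle_q\le2r\,\mathbb E_q\|\nabla s\|_F^2\le8\eta d^2/\sigma^4.$$

Now start $X$ from $\gamma$. Because $\gamma\le q/\delta$, the expectation of any nonnegative path functional is at most $1/\delta$ times its stationary value.

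We use the following fact [24, Proposition 1]: a Brownian motion plus an adapted drift $U$ has relative entropy at most $\frac12\mathbb E\int|U|^2$ with respect to Wiener measure. Apply it on each step, conditionally on $X_{i\eta}$, to compare with (8). The chain rule gives
$$\mathrm{KL}\big(\mathrm{Law}(X_T)\,\|\,\mathrm{Law}(Y_N)\big)\le\frac14\sum_{i<N}\int_0^\eta\mathbb E\big|s(X_{i\eta+r})-\mathrm{NN}(X_{i\eta})\big|^2dr\le\frac T{2\delta}\Big(\varepsilon_{\rm sc}^2+\frac{8\eta d^2}{\sigma^4}\Big).$$

Finally, $\chi^2(\gamma\|q)\le1/\delta$. By (2) and Theorem 4,
$$\mathrm{TV}(\mathrm{Law}(X_T),q)\le\delta^{-1/2}e^{-\delta T/(150d)}.$$
Pinsker's inequality and the triangle inequality finish the proof. $\square$

### C.3. Proof of Theorem 6

**The density is at most $1$ on $S$.** Consider a component $\mathcal N(\pm a\mathbf 1,b^2I)$ of $q$. If $a\le1/2$, then $b\ge1/2$, and its density is at most $(\pi/2)^{-d/2}\le1$. If $a>1/2$, its center is at distance at least $\sqrt d/4$ from $S$. Its density on $S$ is then at most
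$$\sup_{b>0}(2\pi b^2)^{-d/2}e^{-d/(32b^2)}=(\pi e/8)^{-d/2}\le1.$$

**The density is at least $2^d$ on $G$.** The term $(1-2\delta)p_0$ alone gives $q\ge0.45\,(2\pi e^4\sigma^2)^{-d/2}\ge2^d$ there.

The sets $G$ and $S$ are disjoint. Markov's inequality gives $p_0(G)\ge3/4$, so $q(G)\ge1/2$. Also $q(S)\ge\delta\gamma(S)\ge\delta/6$.

Write $q^\beta=q\cdot q^{\beta-1}$. For $\beta>1$, the two density bounds give
$$q_\beta(S)/q_\beta(G)\le2\cdot2^{-(\beta-1)d}.$$
By symmetry, $\mathrm{Var}_{q_\beta}f_*\ge q_\beta(G)$, while $\mathbb E_{q_\beta}|\nabla f_*|^2=(16/d)\,q_\beta(S)$. This proves the first claim. For $\beta<1$, the same bounds give
$$q_\beta(G)\le q_\beta(G)/q_\beta(S)\le(6/\delta)\,2^{-(1-\beta)d}.\qquad\square$$
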